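# Anchored forward–backward iterations for variational inclusions without a common solution, with applications to split feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Halpern-type forward–backward iteration for finitely many variational inclusions in a real Hilbert space, without assuming a common solution. The anchoring weights tend to zero and have divergent sum, the step sizes stay in a compact part of the usual range, and the relaxations are bounded away from zero. We characterize the relatively compact orbits of the unanchored method that the iterates follow in norm, up to an explicit slow translation, for all anchors and weights. Constant orbits give the theorem of Lin, Chen and Chuang. For uniformly recurrent parameters, such an orbit exists exactly when the iterates are bounded. For stationary ergodic parameters in a separable space, with nonincreasing weights and mean-square bounded iterates, the iterates approach in mean square the stationary orbit nearest to the anchor. This convergence is almost sure for all such problems if and only if the weights are $O(1/n)$.

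**MSC:** 47J25; 47H05; 47H09; 47H25

**Keywords:** variational inclusion; Halpern iteration; inconsistent feasibility problem; recurrent orbit; nonlinear ergodic theorem

## 1 Introduction

Let $G_1,\dots,G_m$ be maximal monotone operators on a real Hilbert space $\mathcal H$, and let $B_i:\mathcal H\to\mathcal H$ be $\kappa_i$-inverse-strongly monotone. The associated system of variational inclusions asks for a point of
$$\Omega=(B_1+G_1)^{-1}(0)\cap\dots\cap(B_m+G_m)^{-1}(0).$$
It includes the convex feasibility problem and the multiple sets split feasibility problem [2].

Halpern [3] and Wittmann [4] obtained strongly convergent fixed point iterations by mixing an anchor $u$ into each step. Boikanyo and Moroşanu [5] applied this device to two alternating resolvents $J^{G}_\delta=(I+\delta G)^{-1}$. For $m=2$, Lin, Chen and Chuang [1] extended their method to
$$\begin{cases}x_{2n+1}=a_nu+b_nx_{2n}+c_nJ^{G_1}_{\delta_n}(I-\delta_nB_1)x_{2n},\\ x_{2n}=f_nu+g_nx_{2n-1}+h_nJ^{G_2}_{\gamma_n}(I-\gamma_nB_2)x_{2n-1},\end{cases}\tag{1.1}$$
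where both lines are convex combinations and $a_n,f_n\in(0,1)$. Their main theorem [1, Theorem 3.1] gives $x_n\to P_\Omega u$ when $\Omega\ne\emptyset$ and:

- (i) $a_n\to0$ and $f_n\to0$;
- (ii) $\sum(a_n+f_n)=\infty$;
- (iii) $\delta_n$ and $\gamma_n$ stay in compact subsets of $(0,2\kappa_1)$ and $(0,2\kappa_2)$;
- (iv) $\liminf c_n>0$ and $\liminf h_n>0$.

Related results cover strongly nonexpansive sequences [6], countable families [7], and rates under error bounds [8]. They all assume a common solution.

Measured data often violate that assumption; see the survey [9]. Cyclic projections then converge weakly to a cycle, if there is one [10]. With periodic parameters and one anchor step per period, Wittmann's theorem applies to the composition and gives norm convergence to a cycle. Without periodicity there is no single mapping to which it applies. Letting the relaxations vanish does not restore convergence of cyclic projections in general [11]. For independent, identically distributed averaged mappings on $\mathbb R^d$, Hermer, Luke and Sturm [12] proved convergence in law of the unanchored iterates when an invariant measure exists.

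We keep conditions (i)–(iv) and allow $\Omega$ to be empty. Fix $0<\delta_i^-\le\delta_i^+<2\kappa_i$ and $0<r^-\le1$. Let $\Theta$ be the compact set of triples $\theta=(i,\delta,r)$ with $1\le i\le m$, $\delta\in[\delta_i^-,\delta_i^+]$ and $r\in[r^-,1]$, and put
$$T_\theta=(1-r)I+rJ^{G_i}_\delta(I-\delta B_i).$$
For $\theta_n=(i_n,\delta_n,r_n)\in\Theta$, we consider
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_{\theta_n}x_n.\tag{1.2}$$
The weights are always *admissible*, meaning that
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty .$$
After finitely many steps, (1.1) under (i)–(iv) has this form, with relaxations $c_n/(1-a_n)$ and $h_n/(1-f_n)$.

If $\{x_n\}$ converges and every index is used infinitely often, the limit belongs to $\Omega$. So when $\Omega=\emptyset$, the object approached has to move. An *orbit* is a sequence with $z_{n+1}=T_{\theta_n}z_n$ for $n\ge0$, and common solutions give constant orbits. We prove the following.

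1. For arbitrary $\{\theta_n\}$, the iterates follow a relatively compact orbit up to an explicit slow translation, for all anchors, initial points and weights, if and only if the orbit is *rigid* (Theorem 3.1). This contains [1, Theorem 3.1].
2. If $\{\theta_n\}$ is uniformly recurrent, for example periodic or almost periodic, a rigid orbit exists if and only if $\{x_n\}$ is bounded (Theorem 3.3). Without recurrence, boundedness is not enough.
3. If $\{\theta_n\}$ is stationary and ergodic, $\mathcal H$ is separable and $\{x_n\}$ is bounded in mean square, the same description holds in mean square. For mixing parameters or nonincreasing weights, the iterates approach the stationary orbit nearest to $u$ (Theorem 3.4).
4. For nonincreasing weights, this last convergence is almost sure for all such problems if and only if $\sup n\alpha_n<\infty$. Sufficiency holds for stationary ergodic nonexpansive mappings in general, provided a square integrable stationary orbit exists (Theorem 3.5).

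We know of no earlier convergence theorem of these kinds for (1.2) with nonperiodic parameters and $\Omega=\emptyset$. The existence proof in item 2 adapts the Favard–Amerio minimax method [13]; for almost periodic contractive processes, existence of almost periodic trajectories goes back to Ishii [14]. Item 4 is a nonlinear relative of the random ergodic theorem of Beck and Schwartz [15].

## 2 Preliminaries

We write $P_K$ and $N_K$ for the projection onto and the normal cone of a nonempty closed convex set $K$, and $t_+=\max\{t,0\}$. A mapping $B$ is $\kappa$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$. In [1], $B_i$ is given on a closed convex set $C$ containing the domain of $G_i$. The mapping $(I-(I-2\kappa_iB_i)P_C)/(2\kappa_i)$ extends it to $\mathcal H$ with the same constant, so our setting loses nothing.

We use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle\tag{2.1}$$
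and four known results.

- *Demiclosedness* [16]. If $T$ is nonexpansive, $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$, then $Tv=v$.
- *Opial's lemma* [16]. If $\lim\|v_j-k\|$ exists for each $k\in K$ and all weak cluster points of $\{v_j\}$ lie in $K$, then $\{v_j\}$ converges weakly.
- *Browder's theorem* [17]. If $T$ is nonexpansive on a Hilbert space and $\operatorname{Fix}T\neq\emptyset$, the solution of $x=\varepsilon u+(1-\varepsilon)Tx$ tends in norm to $P_{\operatorname{Fix}T}u$ as $\varepsilon\downarrow0$.
- *Projected flows* [18, Theorem 3.6]. If $0\in K$ and $g\in L^2(a,b;\mathcal H)$, there is an absolutely continuous $q:[a,b]\to K$ with $q(a)=0$ and $g-q-q'\in N_K(q)$ almost everywhere. This normal vector is orthogonal to $q'$, so $\|q'\|\le\|g-q\|$. Hence $q$ is Lipschitz if $g$ is bounded.

**Lemma 2.1** *For $\theta=(i,\delta,r)\in\Theta$, we have $\operatorname{Fix}T_\theta=(B_i+G_i)^{-1}(0)$. There is $\nu>0$ such that every $T=T_\theta$ satisfies*
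$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|(I-T)x-(I-T)y\|^2.\tag{2.2}$$
*Moreover, $\theta\mapsto T_\theta x$ is uniformly continuous, uniformly for $x$ in bounded sets.*

*Proof* Drop the index $i$. The vector $p=p_\delta(x)=x-J^G_\delta(x-\delta Bx)$ is characterized by $p/\delta-Bx\in G(x-p)$. This gives the first assertion.

Put $e=p_\delta(x)-p_\delta(y)$ and $b=Bx-By$. Monotonicity gives $\langle e-\delta b,x-y-e\rangle\ge0$, so
$$\langle e,x-y\rangle\ge\|e\|^2+\delta\kappa\|b\|^2-\delta\langle b,e\rangle\ge\Big(1-\frac{\delta}{4\kappa}\Big)\|e\|^2 .$$
Since $T_\theta=I-rp_\delta$ and $r\le1$, (2.2) holds with $\nu=\min_i(1-\delta_i^+/(2\kappa_i))$.

For two step sizes at the same point, monotonicity gives $\|p_{\delta'}(x)-p_\delta(x)\|\le|\delta'/\delta-1|\,\|p_\delta(x)\|$. The last assertion follows. □

Put $\pi_n=\prod_{l<n}(1-\alpha_l)$. The weighted means of a sequence $p=\{p_n\}$ are
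$$M_np=\sum_{l<n}\omega_{n,l}\,p_{l+1},\qquad \omega_{n,l}=\alpha_l\pi_n/\pi_{l+1}.$$
Thus $M_{n+1}p=(1-\alpha_n)M_np+\alpha_np_{n+1}$. We have $\sum_l\omega_{n,l}=1-\pi_n\to1$ and $\max_l\omega_{n,l}\to0$. A bullet marks the running index, as in $M_n[p_{\bullet+1}]$.

We also use continuous time. Put $\tau_n=\alpha_n/(1-\alpha_n)$ and $t_n=\sum_{l<n}\tau_l$. Given integers $N_j\to\infty$, define
$$p^j(t)=p_{n+1}\quad\text{when } t_{N_j}+t\in(t_n,t_{n+1}].$$
Then $p^j(0)=p_{N_j}$, and the mesh of these step functions tends to zero on each interval $[-\lambda,0]$. We have $\tau_le^{-(t_n-t_l)}\le\omega_{n,l}\le\tau_l$ and $\sum_{l<L}\omega_{n,l}\le(1+t_n-t_L)^{-1}$. Consequently, for bounded $p\ge0$,
$$M_{N_j}p\to0\iff\int_{-\lambda}^0p^j(t)\,dt\to0\ \text{ for every }\lambda>0.\tag{2.3}$$

**Lemma 2.2** *Let $\{\alpha_n\}$ be nonincreasing and let $p$ be a sequence in a normed space. Then $M_np\to\bar p$ in each of the following cases:*

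- (i) *$p$ is bounded and $L^{-1}\sum_{l<L}p_{n+l}\to\bar p$ as $L\to\infty$, uniformly in $n$;*
- (ii) *$\sup n\alpha_n<\infty$ and $n^{-1}\sum_{l=1}^np_l\to\bar p$.*

*Proof* We may assume $\bar p=0$. Put $\omega_{n,n}=0$ and $\Delta_{n,l}=\omega_{n,l}-\omega_{n,l+1}$. Monotonicity of the weights gives $\Delta_{n,l}\ge-\alpha_{l+1}\omega_{n,l+1}$. Therefore
$$\sum_{l<n}|\Delta_{n,l}|\le\omega_{n,0}+2\sum_{l<n}\alpha_l\omega_{n,l}\to0,\qquad \sum_{l<n}(l+1)|\Delta_{n,l}|\le1+2\sup_l l\alpha_l .$$
In case (i), the first estimate gives $M_n[p_{\bullet+l}-p_\bullet]\to0$ for each $l$. So $p$ can be replaced by its moving average of length $L$, which is uniformly small for large $L$.

In case (ii), write $M_np=\sum_{l<n}\Delta_{n,l}(p_1+\dots+p_{l+1})$. The claim follows from the second estimate, since $\Delta_{n,l}\to0$ for each fixed $l$. □

The next two lemmas concern a moving anchor. Let $K$ be closed and convex with $0\in K$. Let the mappings $S_n$ satisfy (2.2) and fix every point of $K$. Suppose $\|y_0\|\le R$ and $\|u_n\|\le R$, set $k_0=0$, and define
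$$y_{n+1}=\alpha_nu_{n+1}+(1-\alpha_n)S_ny_n,\qquad k_{n+1}=P_K\big(\alpha_nu_{n+1}+(1-\alpha_n)k_n\big).\tag{2.4}$$
Then $\|y_n\|,\|k_n\|\le R$, and
$$k_{n+1}=\alpha_n(u_{n+1}-\eta_n)+(1-\alpha_n)k_n,\qquad \eta_n\in N_K(k_{n+1}),\quad\|\eta_n\|\le2R.\tag{2.5}$$

**Lemma 2.3**

- (i) *For each $l\ge0$, we have $M_n[\|y_\bullet-S_{\bullet+l}y_\bullet\|]\to0$.*
- (ii) *If $\|\bar u\|\le R$ and $e_n=M_n[u_\bullet-\bar u]$, then*
$$\|k_n-P_K\bar u-e_n\|^2\le\pi_nR^2+6R\,M_n[\|e_\bullet\|].$$

*Proof* (i) Put $d_n=\|y_n-S_ny_n\|$. Convexity and (2.2) give
$$\nu d_n^2\le\|y_n\|^2-\|y_{n+1}\|^2+\alpha_nR^2 .$$
Fix $\lambda$ and $l$. The sum of $d_{n+l}^2$ over the indices corresponding to $[-\lambda,0]$ is therefore bounded independently of $j$. Since the mesh tends to zero, (2.3) gives $M_n[d_{\bullet+l}^2]\to0$, and hence $M_n[d_{\bullet+l}]\to0$. Now use
$$\|y_n-S_{n+l}y_n\|\le2\|y_n-y_{n+l}\|+d_{n+l},\qquad\|y_{n+1}-y_n\|\le d_n+2R\alpha_n .$$

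(ii) Put $\bar\eta=\bar u-P_K\bar u$ and $w_n=k_n-P_K\bar u-e_n$. By (2.5),
$$w_{n+1}=(1-\alpha_n)w_n+\alpha_n(\bar\eta-\eta_n).$$
Monotonicity of $N_K$ gives $\langle\bar\eta-\eta_n,k_{n+1}-P_K\bar u\rangle\le0$. Since $\|\bar\eta-\eta_n\|\le3R$, (2.1) yields
$$\|w_{n+1}\|^2\le(1-\alpha_n)\|w_n\|^2+6R\alpha_n\|e_{n+1}\|.$$
Iterating proves the claim. □

The following lemma turns a weak, averaged approach to $K$ into convergence in norm. Its last step follows Bénilan's comparison of integral and strong solutions [19].

**Lemma 2.4** *Let $\{u_n\}$ be relatively compact. Let $\mathcal L$ be a family of continuous affine functions with $K=\{y:\ell(y)\le0\text{ for all }\ell\in\mathcal L\}$. If $N_j\to\infty$ and $M_{N_j}[\ell(y_\bullet)_+]\to0$ for each $\ell\in\mathcal L$, then $\|y_{N_j}-k_{N_j}\|\to0$.*

*Proof* We can write
$$y_{n+1}=S_ny_n+\tau_n(u_{n+1}-y_{n+1}),\qquad k_{n+1}=k_n+\tau_n(u_{n+1}-k_{n+1}-\eta_n).$$
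By (2.1), both $v_n=y_n$ and $v_n=k_n$ satisfy
$$\|v_{n+1}-k\|^2\le\|v_n-k\|^2+2\tau_n\langle u_{n+1}-v_{n+1},v_{n+1}-k\rangle\qquad(k\in K).\tag{2.6}$$
From now on, the recursions enter only through (2.6). We may therefore replace $\mathcal H$ by the closed span of all $u_n,y_n,k_n$, and $K$ by its intersection with that span. The space is then separable, and by the Lindelöf property we may take $\mathcal L$ countable.

Fix $\lambda>0$ and pass to a subsequence realizing $\limsup\|y_{N_j}-k_{N_j}\|$. After further extraction, the following hold on $[-\lambda,0]$ for both choices of $v$.

- $u^j\rightharpoonup g$ in $L^2(-\lambda,0;\mathcal H)$, with $\|g(t)\|\le R$.
- $D(t,k)=\lim_j\|v^j(t)-k\|^2$ exists for every $t$ and every $k\in K$. Indeed, by (2.6) these bounded functions of $t$ have uniformly bounded variation. Apply Helly's theorem for a countable dense set of $k$, and use equicontinuity in $k$.
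- For almost every $t$, we have $\ell(v^j(t))_+\to0$ for all $\ell\in\mathcal L$. This follows from (2.3) for $y_n$ and is trivial for $k_n$.

By Opial's lemma, $v^j(t)\rightharpoonup v(t)\in K$ for almost every $t$. For such $t$, the difference $D(t,k)-\|v(t)-k\|^2$ does not depend on $k$. Also $\langle u^j(t),v^j(t)-v(t)\rangle\to0$, because the values $u^j(t)$ lie in a compact set. Summing (2.6) and passing to the limit gives
$$D(t,k)-D(s,k)\le2\int_s^t\big[\langle g(a)-k,v(a)-k\rangle-D(a,k)\big]\,da\qquad(s<t,\ k\in K).\tag{2.7}$$

Let $q$ be the Lipschitz solution of $g-q-q'\in N_K(q)$ with $q(-\lambda)=0$, and put $\Phi(t)=D(t,q(t))$. The function $D(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. Taking $k=q(s)$ in (2.7), we obtain
$$\Phi(t)-\Phi(s)\le D(t,q(t))-D(t,q(s))+2\int_s^t\big[\langle g-q,v-q\rangle-\Phi\big]\,da+O((t-s)^2).$$
The right side is $O(t-s)$. Hence $\Phi$ and $e^{2t}\Phi(t)$ are each the sum of a nonincreasing function and a linear function.

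Divide by $t-s$ and let $s\uparrow t$. Since $v(t)\in K$, almost everywhere
$$\Phi'\le2\langle g-q-q',v-q\rangle-2\Phi\le-2\Phi .$$
The increment of a nonincreasing function is at most the integral of its derivative. It follows that $\Phi(0)\le e^{-2\lambda}\Phi(-\lambda)\le e^{-2\lambda}R^2$.

Thus $\lim\|v_{N_j}-q(0)\|\le Re^{-\lambda}$, with the same $q$ for both choices of $v$. So $\limsup\|y_{N_j}-k_{N_j}\|\le2Re^{-\lambda}$, and $\lambda$ was arbitrary. □

## 3 Main results

For an orbit $z=\{z_n\}$, define
$$S_ny=T_{\theta_n}(z_n+y)-z_{n+1},\qquad K(z)=\bigcap_{n\ge0}\operatorname{Fix}S_n .$$
The set $K(z)$ is closed and convex, contains $0$, and consists of those $k$ for which $\{z_n+k\}$ is again an orbit. With $y_n=x_n-z_n$ and $u_n=u-z_n$, iteration (1.2) becomes the first recursion in (2.4).

We call $z$ **rigid** if it is relatively compact and if $k\in K(z)$ whenever there are $n_j\to\infty$ such that
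$$S_{n_j+l}\,k\to k\qquad\text{for every }l\ge0 .\tag{3.1}$$
In words, a translate of $z$ that is almost an orbit on arbitrarily long and late intervals must be an orbit. This property involves neither the anchor nor the weights.

**Theorem 3.1** *Let $\{\theta_n\}\subset\Theta$ be arbitrary, let $z$ be a relatively compact orbit, and put $K=K(z)$. The following are equivalent:*

- (i) *$z$ is rigid;*
- (ii) *for all $u,x_0\in\mathcal H$ and all admissible weights, the sequence (1.2) satisfies $\|x_n-z_n-k_n\|\to0$, where*
$$k_0=0,\qquad k_{n+1}=P_K\big(\alpha_n(u-z_{n+1})+(1-\alpha_n)k_n\big).\tag{3.2}$$

*If these hold and $M_nz\to\bar z$, then $x_n-z_n\to P_K(u-\bar z)$.*

*Proof* Suppose that $z$ is rigid. Let $\ell$ be a continuous affine function with $\ell\le0$ on $K$, and let $\varepsilon>0$. We claim that there is $L$ such that
$$n\ge L\ \text{ and }\ \sum_{l\le L}\|y_n-S_{n+l}y_n\|<\frac1L\quad\Longrightarrow\quad\ell(y_n)\le\varepsilon .\tag{3.3}$$
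Otherwise there are $n_j\to\infty$ with $\ell(y_{n_j})>\varepsilon$ and $y_{n_j}-S_{n_j+l}y_{n_j}\to0$ for every $l$. Pass to a subsequence such that $y_{n_j}\rightharpoonup k$ and such that $\theta_{n_j+l}$ and $z_{n_j+l}$ converge for every $l$.

By Lemma 2.1, $S_{n_j+l}$ then converges uniformly on bounded sets to a nonexpansive mapping. By demiclosedness, that mapping fixes $k$. Thus (3.1) holds and $k\in K$, contradicting $\ell(k)\ge\varepsilon$.

Since $\{y_n\}$ is bounded, (3.3) gives a constant $C$ such that
$$\ell(y_n)_+\le\varepsilon+C\sum_{l\le L}\|y_n-S_{n+l}y_n\|\qquad(n\ge L).$$
Lemma 2.3(i) now shows that $M_n[\ell(y_\bullet)_+]\to0$, and Lemma 2.4 proves (ii). The last assertion follows from Lemma 2.3(ii) with $\bar u=u-\bar z$.

Conversely, suppose that (ii) holds and that $k$ satisfies (3.1). We may assume that $z_{n_j+l+1}\to\zeta_l$ for every $l$. Let $\zeta$ be a cluster point of $\{\zeta_l\}$, and take $u=\zeta+k$.

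For $p=2,3,\dots$, choose a set $L_p$ of $p^2$ indices $l$ with $\|\zeta_l-\zeta\|<1/p$. Then choose $j$ so large that $I_p=\{n_j,\dots,n_j+\max L_p\}$ lies beyond the previously chosen intervals and
$$\sum_{n\in I_p}\|S_nk-k\|<\frac1p,\qquad\|z_{n+1}-\zeta\|<\frac1p\quad(n\in n_j+L_p).$$
Set $\alpha_n=1/p$ on $n_j+L_p$, and $\alpha_n=2^{-n-1}$ at all remaining indices. These weights are admissible, and
$$\|y_{n+1}-k\|\le(1-\alpha_n)\|y_n-k\|+\alpha_n\|z_{n+1}-\zeta\|+\|S_nk-k\|.$$
Iterating over $I_p$, we find at $n=\max I_p+1$ that
$$\|y_n-k\|\le C(1-1/p)^{p^2}+2/p+C2^{-\min I_p}\to0 .$$
By (ii), $\operatorname{dist}(y_n,K)\to0$. Hence $k\in K$. □

For $m=2$ and alternating indices, the next statement is [1, Theorem 3.1].

**Corollary 3.2** *If $\Omega\ne\emptyset$ and every index occurs in $\{i_n\}$ with bounded gaps, then $x_n\to P_\Omega u$.*

*Proof* Take $z_n=p=P_\Omega u$. Clearly $\Omega-p\subset K(z)$. Suppose that (3.1) holds, and fix $i$. For some $l$, a subsequence of $\{\theta_{n_j+l}\}$ converges to a triple $\theta$ with index $i$. Then $T_\theta(p+k)=p+k$. Hence $p+k\in\Omega$, so $z$ is rigid and $K(z)=\Omega-p$. Theorem 3.1 gives $x_n-p\to P_{\Omega-p}(u-p)=0$. □

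We now produce rigid orbits without common solutions. The sequence $\{\theta_n\}$ is *uniformly recurrent* if, for all $\varepsilon>0$ and $L$, the set of $n$ with $\max_{0\le l\le L}\operatorname{dist}(\theta_{n+l},\theta_l)<\varepsilon$ is infinite and has bounded gaps. Periodic and Bohr almost periodic sequences are examples.

**Theorem 3.3** *Let $\{\theta_n\}$ be uniformly recurrent. The following are equivalent:*

- (i) *some orbit is bounded;*
- (ii) *the sequence (1.2) is bounded for some $u$, $x_0$ and admissible weights;*
- (iii) *a rigid orbit exists.*

*Suppose that these hold, that $\{\theta_n\}$ is almost periodic, and that $\{\alpha_n\}$ is nonincreasing. Then $\|x_n-z_n^*\|\to0$, where $z^*$ is the unique almost periodic orbit minimizing $\lim_N N^{-1}\sum_{n<N}\|z_n-u\|^2$.*

*Proof* The implication (iii)⇒(i) is trivial, and (i)⇒(ii) follows from the bound on $y_n$ after (2.4). Assume (ii).

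Let $\sigma$ be the left shift on $\Theta^{\mathbb Z}$. By uniform recurrence, $\{\theta_n\}$ extends to a point $\xi^\circ\in\Theta^{\mathbb Z}$ whose orbit closure $X$ is minimal [20, Chapter 1]. Thus the shifts of any $\xi\in X$ visit each nonempty open subset of $X$ with gaps bounded independently of $\xi$.

An *$(\eta,L)$-chain over $\xi$* is a list $w_{-L},\dots,w_0$ with
$$\sum_{l=-L}^{-1}\|w_{l+1}-T_{\xi_l}w_l\|\le\eta .$$
Its *radius* is $\max_l\|w_l\|$. Let $\rho$ be the infimum of those $R$ such that, for all $\eta>0$ and $L$, there is an $(\eta,L)$-chain of radius at most $R$ over some point of $X$. By (ii), $x_{n+1}-T_{\theta_n}x_n\to0$, so $\rho<\infty$.

*Step 1. Over every $\xi\in X$, and for all $\eta,L$, there is an $(\eta,L)$-chain of radius at most $\rho+\eta$.*

Take an $(\eta/2,L')$-chain of radius at most $\rho+\eta$ over some point, with $L'$ large. By minimality, it contains a piece of length $L$ whose parameters are as close as we wish to $\xi_{-L},\dots,\xi_{-1}$. By Lemma 2.1, this piece is the required chain.

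*Step 2. For each $\varepsilon>0$ there are $\eta,L$ such that any two $(\eta,L)$-chains $w,w'$ over the same point, both of radius at most $\rho+\eta$, satisfy $\|w_0-w_0'\|\le\varepsilon$.*

Suppose that this fails for $\eta=1/j$ and $L=j^3$, for every $j$. Nonexpansiveness gives $\|w_l-w_l'\|\ge\varepsilon-2/j$ for all $l$. For large $j$, the midpoints $\bar w_l=(w_l+w_l')/2$ therefore satisfy
$$\|\bar w_l\|^2\le(\rho+1/j)^2-(\varepsilon-2/j)^2/4 .\tag{3.4}$$
With $T=T_{\xi_l}$, the parallelogram law gives
$$e_l^2:=\Big\|T\bar w_l-\frac{Tw_l+Tw_l'}2\Big\|^2\le\frac14\big(\|w_l-w_l'\|^2-\|Tw_l-Tw_l'\|^2\big).$$
The right sides telescope up to $O(1/j)$, so $\sum_le_l^2\le C$ with $C$ independent of $j$.

Cut the chain into $j^2$ pieces of length $j$. On one piece $\sum e_l^2\le C/j^2$, and hence $\sum e_l\le\sqrt{C/j}$. There the midpoints form a $(\sqrt{C/j}+1/j,\ j)$-chain. As $j\to\infty$, (3.4) contradicts the definition of $\rho$.

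*Step 3. Construction of the orbit.*

By Steps 1 and 2, the endpoints $w_0$ of $(\eta,L)$-chains over $\xi$ of radius at most $\rho+\eta$ converge as $\eta\to0$ and $L\to\infty$. Call the limit $Z(\xi)$. The convergence is uniform in $\xi$ and in the choice of chains.

An $(\eta/2,L)$-chain over $\xi$ is an $(\eta,L)$-chain over all nearby points, so $Z$ is continuous. Deleting the last point of a chain over $\sigma\xi$ gives a chain over $\xi$, so
$$Z(\sigma\xi)=T_{\xi_0}Z(\xi).$$
Thus $z_n=Z(\sigma^n\xi^\circ)$ is a relatively compact orbit.

Suppose that (3.1) holds, and assume $\sigma^{n_j}\xi^\circ\to\xi'$. The continuous function
$$\xi\mapsto T_{\xi_0}(Z(\xi)+k)-Z(\sigma\xi)-k$$
vanishes on the dense set $\{\sigma^l\xi':l\ge0\}$. It therefore vanishes on $X$, and $k\in K(z)$. This proves (iii).

If $\{\theta_n\}$ is almost periodic, take $\xi^\circ$ to be its almost periodic extension. Then $z$ is almost periodic and has a uniform Cesàro mean $\bar z$. For nonincreasing weights, Lemma 2.2(i) and Theorem 3.1 give $x_n-z_n\to P_{K(z)}(u-\bar z)$.

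Let $z'$ be another almost periodic orbit. By (2.2), the increments of $z'-z$ are square summable. Being almost periodic, they vanish. So the almost periodic orbits are exactly the translates $z+k$ with $k\in K(z)$. The mean square distance of $z+k$ from $u$ equals $\|k-(u-\bar z)\|^2$ plus a constant, which identifies $z^*$. □

**Remark 3.1** Take $\mathcal H=\mathbb R$, constant operators $B_1=-1$ and $B_2=1$, relaxations $r_n=1$, and alternating indices.

(i) *The translation $k_n$ cannot be replaced by a constant.* Let $G_i=0$ and $\delta_n=1$. The orbits are the translates of $z=(0,1,0,1,\dots)$, and $k_n=M_n[u-z_\bullet]$. This sequence diverges if, on long successive blocks, the weights are concentrated alternately on even and odd steps.

(ii) *Recurrence cannot be omitted from Theorem 3.3.* Let $G_i=N_{[0,10]}$. Use step size $1$ for the second inclusion, and step sizes $2$ and $1$ for the first on alternating blocks of increasing length. All orbits eventually coincide and alternate between $9$ and $10$, so $K(z)=\{0\}$. But $k=-1$ satisfies (3.1) on the blocks with step size $1$. Thus every orbit is bounded and none is rigid.

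We turn to random parameters. Let $\mathcal H$ be separable, and let $\sigma$ be an invertible ergodic measure-preserving transformation of a probability space $(\Xi,\mathbb P)$. Let $T_\xi$, $\xi\in\Xi$, be nonexpansive mappings with $\xi\mapsto T_\xi x$ measurable for each $x$. For $u,x_0\in\mathcal H$, consider
$$x_{n+1}(\xi)=\alpha_nu+(1-\alpha_n)T_{\sigma^n\xi}\,x_n(\xi).\tag{3.5}$$
The case $T_\xi=T_{\theta(\xi)}$, with $\theta:\Xi\to\Theta$ measurable, is (1.2) with stationary ergodic parameters. Strict alternation with stationary ergodic pairs of steps is included by using $\Xi\times\{1,2\}$ and the transformation $(\xi,1)\mapsto(\xi,2)\mapsto(\sigma\xi,1)$.

A *stationary orbit* is a function $Z\in L^2=L^2(\Xi;\mathcal H)$ with $Z(\sigma\xi)=T_\xi Z(\xi)$ almost surely. Their set $\mathcal Z$ is the fixed point set of
$$(\mathcal TY)(\xi)=T_{\sigma^{-1}\xi}\,Y(\sigma^{-1}\xi).$$
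This is a nonexpansive self-mapping of $L^2$ whenever $\mathbb E\|T_\xi0\|^2<\infty$, which holds if $T_\xi=T_{\theta(\xi)}$ or if $\mathcal Z\ne\emptyset$.

When $\mathcal Z\neq\emptyset$, let $Z^*=P_{\mathcal Z}u$ be the unique stationary orbit minimizing $\mathbb E\|Z-u\|^2$. We then write
$$z_n^*=Z^*\circ\sigma^n,\qquad y_n=x_n-z_n^*,\qquad u_n=u-z_n^*,$$
$$S_\xi y=T_\xi(Z^*(\xi)+y)-Z^*(\sigma\xi),\qquad S_n=S_{\sigma^n\xi}.$$

**Theorem 3.4** *Let $T_\xi=T_{\theta(\xi)}$. Then $\mathcal Z\ne\emptyset$ if and only if $\sup_n\mathbb E\|x_n\|^2<\infty$. In that case:*

- (i) *$\mathcal Z=Z^*+K$ for a closed convex set $K\subset\mathcal H$;*
- (ii) *$\mathbb E\|x_n-z_n^*-k_n\|^2\to0$, where $k_n$ is given by (3.2) with this $K$ and $z=z^*$;*
- (iii) *if $\sigma$ is mixing or $\{\alpha_n\}$ is nonincreasing, then $\mathbb E\|x_n-z_n^*\|^2\to0$.*

*Proof* The functions $X_n=x_n\circ\sigma^{-n}$ satisfy $X_{n+1}=\alpha_nu+(1-\alpha_n)\mathcal TX_n$. They are bounded in $L^2$ if $\mathcal T$ has a fixed point. Conversely, if they are bounded, then $X_{n+1}-\mathcal TX_n\to0$. The continuous, strongly convex function $\varphi(Y)=\limsup\|X_n-Y\|_{L^2}^2$ then satisfies $\varphi\circ\mathcal T\le\varphi$. Its unique minimizer is fixed by $\mathcal T$.

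(i) Let $Y=Z-Z^*$ with $Z\in\mathcal Z$. By (2.2),
$$\|Y\circ\sigma\|^2\le\|Y\|^2-\nu\|Y-Y\circ\sigma\|^2 .$$
Integration gives $Y=Y\circ\sigma$, so $Y$ is constant by ergodicity. Thus (i) holds with $K=\{k:S_\xi k=k\text{ a.s.}\}$. Minimality of $Z^*$ means that $P_K\bar u=0$, where $\bar u=u-\mathbb EZ^*$. By separability, almost surely every $S_n$ fixes all of $K$.

(ii) Put $A_\xi=I-S_\xi$ and $Ax=\mathbb EA_\xi x$. These mappings are monotone and Lipschitz. Since $\|S_\xi y\|\le\|y\|$, the equality $\mathbb ES_\xi y=y$ forces $S_\xi y=y$ almost surely. Hence $A^{-1}(0)=K$.

Let $\mathcal L$ consist of the functions $\ell_x(y)=\langle Ax,y-x\rangle$, for $x$ in a countable dense set. They are nonpositive on $K$. Conversely, if they are all nonpositive at $y$, continuity allows $x=y-tAy$, and letting $t\downarrow0$ gives $Ay=0$. So $\mathcal L$ describes $K$ as required in Lemma 2.4.

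Fix $\varepsilon>0$. Choose a function $U$ with finitely many values such that $\mathbb EU=\bar u$ and $\|u-Z^*-U\|_{L^2}<\varepsilon$. Let $y_n',k_n'$ solve (2.4) with anchors $U_n=U\circ\sigma^n$ and $y_0'=0$, and put $R=\max\|U\|$. By nonexpansiveness,
$$\limsup_n\|y_n-y_n'\|_{L^2}\le\varepsilon,\qquad\|k_n-k_n'\|_{L^2}\le\varepsilon .\tag{3.6}$$

Fix $x$ and put $g_L(\xi)=\|Ax-L^{-1}\sum_{l<L}A_{\sigma^l\xi}x\|$. The mean ergodic theorem gives $\mathbb Eg_L\to0$. By monotonicity of each $A_{\sigma^{n+l}\xi}$,
$$\ell_x(y_n')_+\le(R+\|x\|)\Big(g_L\circ\sigma^n+\frac1L\sum_{l<L}\|y_n'-S_{n+l}y_n'\|\Big).$$
Apply $M_n$ and take expectations. By Lemma 2.3(i) and dominated convergence, letting $n\to\infty$ and then $L\to\infty$ gives $\mathbb EM_n[\ell_x(y_\bullet')_+]\to0$.

Every subsequence therefore has a further subsequence along which the hypothesis of Lemma 2.4 holds almost surely. Hence $y_n'-k_n'\to0$ in probability, and in $L^2$ by boundedness. Together with (3.6), this proves (ii).

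(iii) Put $e_n=M_n[U_\bullet-\bar u]$. For nonincreasing weights, $e_n\to0$ in $L^2$ by the mean ergodic theorem and Lemma 2.2(i). If $\sigma$ is mixing, then $\mathbb E\langle U_l-\bar u,U_{l'}-\bar u\rangle\to0$ as $|l-l'|\to\infty$. Expanding $\mathbb E\|e_n\|^2$ and using $\max_l\omega_{n,l}\to0$ gives the same conclusion, as in Blum and Hanson [21].

Lemma 2.3(ii) now gives $k_n'\to P_K\bar u=0$ in $L^2$. By (3.6), $k_n\to0$ in $L^2$, and (iii) follows from (ii). □

Our last main result determines when the convergence is almost sure. Its first part needs only nonexpansiveness, so it permits any step sizes in $(0,2\kappa_i]$ and any relaxations in $[0,1]$. The comparison with Browder's curve follows Shioji and Takahashi [22]. The counterexample uses a tower construction of the kind known for moving averages [23].

**Theorem 3.5** *Let $\{\alpha_n\}$ be admissible and nonincreasing.*

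- (i) *If $\sup n\alpha_n<\infty$, then every iteration (3.5) with $\mathcal Z\ne\emptyset$ satisfies $\|x_n-z_n^*\|\to0$ almost surely.*
- (ii) *If $\sup n\alpha_n=\infty$, there are two inclusions on $\mathbb R$, used alternately with stationary ergodic parameters, and an anchor $u$, such that $\mathcal Z\neq\emptyset$ and $\limsup|x_n-z_n^*|\ge2/3$ almost surely.*

*Proof* (i) Birkhoff's theorem and Lemma 2.2(ii) give, for each integrable $f$,
$$M_n[f\circ\sigma^\bullet]\to\mathbb Ef\quad\text{and}\quad f\circ\sigma^n=o(n)\qquad\text{almost surely}.\tag{3.7}$$
Since $\|y_n\|\le\pi_n\|y_0\|+M_n[\|u_\bullet\|]$, the random variable $R=\sup_n\|y_n\|$ is almost surely finite. Also
$$\beta_n:=\|y_{n+1}-S_ny_n\|\le\alpha_n(\|u_{n+1}\|+R)\to0 .$$

For $0<\varepsilon<1$, let $Z_\varepsilon=\varepsilon u+(1-\varepsilon)\mathcal TZ_\varepsilon$. Put $Y=Z_\varepsilon-Z^*$, $Y_n=Y\circ\sigma^n$ and $c=\varepsilon/(1-\varepsilon)$. Then
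$$S_nY_n=Y_{n+1}-c(u_{n+1}-Y_{n+1}).$$
With $D_n=\|Y_n-y_n\|$, it follows that
$$(D_n+\beta_n)^2\ge\|S_nY_n-y_{n+1}\|^2\ge D_{n+1}^2+2c\langle u_{n+1}-Y_{n+1},y_{n+1}-Y_{n+1}\rangle .$$
Set $p_{n+1}=(D_n+\beta_n)^2-D_{n+1}^2$. For $n\ge1$ we obtain
$$\langle u_n,y_n\rangle\le\frac{p_n}{2c}+(\|u_n\|+R)\|Y_n\|.$$

Almost surely, $D_n^2=o(n)$ and the Cesàro means of $D_n$ are bounded. By telescoping, $\{p_n\}$ has Cesàro limit zero, so $M_np\to0$ by Lemma 2.2(ii). Using (3.7), we get
$$\limsup_nM_n[\langle u_\bullet,y_\bullet\rangle]\le\big(\|u-Z^*\|_{L^2}+R\big)\|Z_\varepsilon-Z^*\|_{L^2}.$$
Let $\varepsilon\to0$ along a sequence. By Browder's theorem in $L^2$, the right side tends to zero. Finally, (2.1) gives
$$\|y_n\|^2\le\pi_n\|y_0\|^2+2M_n[\langle u_\bullet,y_\bullet\rangle],$$
and therefore $y_n\to0$ almost surely.

(ii) Let $\Xi$ be the group of dyadic integers with Haar measure, and let $\sigma\xi=\xi+1$, which is ergodic. Since the weights are nonincreasing and $n\alpha_n$ is unbounded, there are powers of two $q_j$ with $q_j\alpha_{2q_j}\ge8^j$. Define
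$$F=\bigcup_{j\ge1}\{\xi:(\xi\bmod q_j)<4^{-j}q_j\},\qquad Z=\mathbf 1_F+2\cdot\mathbf 1_{\{\xi\text{ odd}\}} .$$
Then $\mathbb P(F)\le1/3$.

Take $G_1=G_2=0$, $B_1=-1$, $B_2=1$ and $\kappa_1=\kappa_2=2$. Use index $1$ for even $\xi$ and index $2$ for odd $\xi$, with $r=1$ and
$$\delta(\xi)=|Z(\sigma\xi)-Z(\xi)|\in[1,3].$$
Then $T_\xi x=x+Z(\sigma\xi)-Z(\xi)$, so $\mathcal Z=Z+\mathbb R$. For $u=\mathbb EZ=\mathbb P(F)+1$ we have $Z^*=Z$. Applying Lemma 2.2(i) to the parity term gives
$$x_n-z_n^*=\mathbb P(F)-M_n[\mathbf 1_F\circ\sigma^\bullet]+o(1).$$
For every $\xi$ and $j$, there are $4^{-j}q_j$ consecutive integers $n\in[1,2q_j]$ with $\sigma^n\xi\in F$. At the last of them,
$$M_n[\mathbf 1_F\circ\sigma^\bullet]\ge1-(1-\alpha_{2q_j})^{4^{-j}q_j}\ge1-e^{-2^j}.$$
Hence $\liminf(x_n-z_n^*)\le-2/3$. □

## 4 Applications

We first consider the best approximation pair problem for nonempty closed convex sets $C_1,C_2\subset\mathcal H$:
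$$\text{find }(p_1,p_2)\in C_1\times C_2\text{ such that }\|p_1-p_2\|=\operatorname{dist}(C_1,C_2).$$
Let $d$ be the element of least norm in $\overline{C_2-C_1}$, and put $F=C_1\cap(C_2-d)$. The solutions are the pairs $(p,p+d)$ with $p\in F$; see [24]. The next theorem extends [1, Theorem 4.6] to disjoint sets and requires no recurrence of the parameters.

**Theorem 4.1** *Suppose that $F\ne\emptyset$, that $r_n\in[r^-,1]$, and that both indices occur in $\{i_n\}\subset\{1,2\}$ with bounded gaps. For admissible weights, define*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-r_n)x_n+r_nP_{C_{i_n}}x_n\big).$$
*Then $P_{C_1}x_n\to P_Fu$ and $P_{C_2}x_n\to P_Fu+d$.*

*Proof* Take $G_i=N_{C_i}$ and $B_i=0$. For $p\in F$, the projection inequality defining $d$ gives $d\in N_{C_1}(p)$ and $-d\in N_{C_2}(p+d)$. Hence $d\perp F-F$, and
$$P_{C_1}(p+sd)=p,\qquad P_{C_2}(p+sd)=p+d\qquad(0\le s\le1).\tag{4.1}$$
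Let $p=P_Fu$, $s_0=0$ and $s_{n+1}=(1-r_n)s_n+r_n(i_n-1)$. By (4.1), $z_n=p+s_nd$ is a relatively compact orbit and $F-p\subset K(z)$. Moreover,
$$S_nk-k=r_n\big(P_{C_{i_n}}(z_n+k)-P_{C_{i_n}}z_n-k\big).$$
So (3.1) implies $p+k\in C_1$ and $p+d+k\in C_2$. Thus $z$ is rigid and $K(z)=F-p$.

Every vector $u-z_n$ belongs to $N_{K(z)}(0)$, so (3.2) gives $k_n=0$. Theorem 3.1 yields $x_n-z_n\to0$, and (4.1) finishes the proof. □

Next, let $C\subset\mathcal H$ and $Q_i\subset\mathcal H_i$ be nonempty closed convex subsets of real Hilbert spaces, and let $A_i:\mathcal H\to\mathcal H_i$ be nonzero bounded linear operators. Consider the multiple sets split feasibility problem
$$\text{find }x\in C\text{ such that }A_ix\in Q_i\quad(i=1,\dots,m).\tag{4.2}$$
Singletons $Q_i$ give a system of convexly constrained linear inverse problems. Take $G_i=N_C$ and $B_i=A_i^*(I-P_{Q_i})A_i$, so that $\kappa_i=\|A_i\|^{-2}$ by [1, Lemma 2.1]. Then
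$$T_\theta=(1-r)I+rP_C\big(I-\delta A_i^*(I-P_{Q_i})A_i\big).$$

**Theorem 4.2** *Let $C$ be bounded and let $\{x_n\}$ be given by (1.2). The following hold whether or not (4.2) has a solution.*

- (i) *If $\{\theta_n\}$ is uniformly recurrent, there is a rigid orbit $z$, and $\|x_n-z_n-k_n\|\to0$ with $k_n$ as in (3.2).*
- (ii) *Let $\mathcal H$ be separable, and let $\theta_n$, $n\in\mathbb Z$, be independent and identically distributed. Then $\mathbb E\|x_n-z_n^*\|^2\to0$. The law of $x_n$ converges in the quadratic Wasserstein distance to the law of $Z^*$, which is invariant for the unanchored Markov chain. For $\alpha_n=1/(n+2)$, we also have $\|x_n-z_n^*\|\to0$ almost surely.*

*Proof* The iterates stay in any ball containing $C$, $u$ and $x_0$. So (i) follows from Theorems 3.3 and 3.1.

For (ii), use the shift on $\Theta^{\mathbb Z}$ with the product measure, which is mixing. Theorems 3.4(iii) and 3.5(i) give the mean square and almost sure assertions. Mean square convergence implies Wasserstein convergence, since every $z_n^*$ has the law of $Z^*$.

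Finally, $Z^*$ is the $L^2$ limit of $x_n\circ\sigma^{-n}$, which depends only on $\theta_{-n},\dots,\theta_{-1}$. Thus $Z^*$ is independent of $\theta_0$. Since $T_{\theta_0}Z^*=Z^*\circ\sigma$ has the same law as $Z^*$, that law is invariant. □
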